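\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{natbib}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\sample}[1]{\xi^{(#1)}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Chebyshev Inequalities with Estimated Moments in Arbitrary Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe $N$ independent copies of a random seminorm $\norm{\cdot}_\xi$ on $\R^d$ whose distribution is arbitrary and need not be integrable. We prove that, with probability at least $1-\delta$, there is a single weight $0\le w\le1$ such that the sample mean of $\norm{x}_\xi$ dominates $\E[w^2\norm{x}_\xi]$ for every $x$, and
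\[
\E(1-w)^2\le \big(d^{1/3}+\log^{1/3}(2/\delta)\big)^3/N .
\]
The numerator is asymptotically exact both as $d\to\infty$ and as $\delta\to0$. This yields probability bounds from estimated first moments for all events at once. For moments of any order $p\ge1$, including the second, we recover the Chebyshev bound $\lambda^{-p}$ for all $x$ at once, up to any fixed factor above one and an error of order $(d\log(2p)+\log(1/\delta))/N$. This follows from an inequality for arbitrary nonnegative continuous convex losses on a convex body, evaluated after a small contraction towards a data-dependent center.
\end{abstract}

\section{Introduction}

The Chebyshev inequality asks nothing of a distribution beyond its first two moments, and \citet{Saw1984} discovered that even these can be replaced by estimates. \citet{Stellato2017} carried this over to random vectors. If $\mu_N$ and $\Sigma_N\succ0$ are the mean and unbiased covariance of $N$ i.i.d.\ samples in $\R^n$, their theorem implies that one more sample satisfies
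\begin{equation}\label{eq:svg}
\Prob^{N+1}\left((\sample{N+1}-\mu_N)^\top\Sigma_N^{-1}(\sample{N+1}-\mu_N)\ge\lambda^2\right)\le\frac{n}{\lambda^2}+\frac{n}{N}.
\end{equation}
Estimation thus costs the dimension divided by the sample size, however heavy the tails. The proof is Euclidean: it whitens the sample and takes a trace. Stellato et al.\ suggest looking at other norms, and they propose using \eqref{eq:svg} to certify every feasible decision of a data-driven optimization problem.

Both suggestions lead to the following problem. A decision $x\in\R^d$ produces a random deviation $\norm{x}_\xi$, where $\norm{\cdot}_\xi$ is a seminorm depending on the uncertainty $\xi$. An example is $\norm{A(\xi)x}$, for a random linear map into any normed space. Do the sample moments of $\norm{x}_\xi$ control its tail for all $x$ together, at a cost of order $d/N$ and with no assumption on the distribution?

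Existing results need more structure. Guarantees for moment-based robust optimization assume bounded support or light tails \citep{Calafiore2006,Delage2010}. Lower bounds on sample covariance matrices concern linear forms and depend on moment or small-ball constants \citep{Srivastava2013,Yaskov2014,Koltchinskii2015,Oliveira2016}. Covering and margin bounds involve Lipschitz constants or norms of the data \citep{Luedtke2008,Lauer2023}. Vapnik--Chervonenkis theory is distribution-free, but it costs a logarithmic factor and needs constraints of bounded combinatorial complexity \citep{Alamo2009,Mammarella2021}. For general norms the relevant VC dimension is infinite already when $d=2$. The scenario bound of \citet{Campi2008} covers the optimizer of one fixed convex objective.

The closest results without distributional constants that we know concern linear forms. \citet{Mourtada2021} obtain high-probability bounds of order $d\log(N/d)/N$ for regression with truncated linear functions. \citet{Hayakawa2023} show, without such a logarithm, that the convex hull of a sample from a symmetric distribution contains a contracted depth region. For general norms, \citet{Jambulapati2023} approximate a known sum by importance sampling, which is unavailable when the distribution is unknown.

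We answer the question affirmatively. For first moments we prove more: one small reweighting of the population is dominated by the sample in every direction, and we find the exact leading constant. For higher moments we prove an inequality that needs only convexity. In both cases volume takes the place of the trace. Unlike \eqref{eq:svg}, the bounds hold conditionally on the sample, with high confidence.

Several ingredients are borrowed. The first proof uses a barrier, in the spirit of \citet{Batson2012}. The idea of tracking the volume of a Minkowski difference comes from \citet{Reis2026}, who use it to sparsify zonotopes. The second proof combines polarity, Carath\'eodory's theorem and the Blaschke--Santal\'o inequality, as in work on the volume version of Helly's theorem \citep{Naszodi2016,Brazitikos2017}. It ends with a PAC-Bayesian step \citep{Catoni2007} over a contracted body \citep{Blum1999}. Two of our counterexamples adapt a construction of \citet{Feldman2016}.

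\section{Main Results}

Let $\sample1,\dots,\sample N$ be i.i.d.\ samples from a probability space $(\Xi,\Prob)$. The symbols $\Prob$ and $\E$ refer to a fresh draw $\xi$, with the samples held fixed. The phrase ``with probability at least $1-\delta$'' refers to the samples, and $\delta\in(0,1)$ throughout. The Euclidean norm is written $|\cdot|$.

\begin{definition}
A \emph{random seminorm} on $\R^d$ is a family of seminorms $\norm{\cdot}_\xi$, $\xi\in\Xi$, such that $\xi\mapsto\norm{x}_\xi$ is measurable for each $x$. Its \emph{empirical moment} of order $p\ge1$ is
\[
m_{p,N}(x)\coloneqq\Big(\frac1N\sum_{i=1}^N\norm{x}_{\sample i}^p\Big)^{1/p}.
\]
\end{definition}

The population moments may be infinite, so the sample cannot bound them from above. The first theorem says that it does bound them after a very small change of the population.

\begin{theorem}\label{thm:main}
Let $\norm{\cdot}_\xi$ be any random seminorm on $\R^d$, and put
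\[
\rho\coloneqq\big(d^{1/3}+\log^{1/3}(2/\delta)\big)^3\le4\big(d+\log(2/\delta)\big).
\]
With probability at least $1-\delta$ there is a measurable function $w:\Xi\to[0,1]$ such that
\begin{equation}\label{eq:main}
\E(1-w)^2\le\frac{\rho}{N}
\qquad\text{and}\qquad
\E\big[w^2\norm{x}_\xi\big]\le m_{1,N}(x)\quad\text{for all }x\in\R^d .
\end{equation}
\end{theorem}

Seminorms are the support functions of origin-symmetric compact convex sets. In that language \eqref{eq:main} reads
\[
\E[w^2K]\subseteq\frac1N(K_1+\dots+K_N)
\]
for i.i.d.\ sets $K_i$ of this kind. It is a one-sided, finite-sample form of the law of large numbers of \citet{Artstein1975}, with no integrability condition.

The weight depends on the sample and on $\Prob$, but it does not appear in the resulting probability bounds.

\begin{corollary}\label{cor:events}
Let $r\coloneqq\sqrt{\rho/N}$. On the event of Theorem~\ref{thm:main} the following statements hold.
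\begin{enumerate}
\item[(a)] Let $\mathcal Q_N$ be the set of measures $Q$ on $\Xi$ of mass at most one that satisfy $\int\norm{x}_\xi\,dQ\le m_{1,N}(x)$ for all $x$. For every measurable $A\subseteq\Xi$,
\[
\Prob(A)\le\Big(\sup_{Q\in\mathcal Q_N}\sqrt{Q(A)}+r\Big)^2 .
\]
\item[(b)] For every $\lambda>0$ and every function $\varphi(\xi)=\int\norm{x}_\xi\,d\nu(x)$, where $\nu$ is a finite measure on $\R^d$ with compact support,
\begin{equation}\label{eq:mixture}
\Prob\Big(\varphi(\xi)>\frac\lambda N\sum_{i=1}^N\varphi(\sample i)\Big)\le\Big(\frac1{\sqrt\lambda}+r\Big)^2 .
\end{equation}
\item[(c)] For every $x$ with $\E\norm{x}_\xi^2<\infty$, we have $m_{1,N}(x)\ge\E\norm{x}_\xi-2r\,(\E\norm{x}_\xi^2)^{1/2}$.
\end{enumerate}
\end{corollary}

To reach the second and higher moments we pass to general convex losses. A convex body is a compact convex set with nonempty interior.

\begin{theorem}\label{thm:convex}
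Let $\X\subset\R^d$ be a convex body. Let $f:\X\times\Xi\to[0,\infty)$ be continuous and convex in its first argument and measurable in its second. Fix $\gamma\in(0,1/8]$, put $f_N(x)\coloneqq\frac1N\sum_if(x,\sample i)$, and let $c_N$ be the centroid of
\[
\X_N\coloneqq\Big\{x\in\X:\ f_N(x)\le\min_{\X}f_N+\frac{d}{\gamma^2N}\Big\}.
\]
With probability at least $1-\delta$, for all $x\in\X$ and all $\tau\in(0,\gamma]$,
\begin{equation}\label{eq:convex}
\E\min\big\{1,f\big((1-\tau)x+\tau c_N,\xi\big)\big\}
\le(1+4\gamma)\Big(f_N(x)+\frac{3d\log(4/\tau)+\log(1/\delta)}{\gamma N}\Big).
\end{equation}
\end{theorem}

No diameter, Lipschitz constant or population moment enters \eqref{eq:convex}. For powers of seminorms the contraction can be absorbed by homogeneity. The case $p=2$ below is a Chebyshev inequality with an estimated second moment in an arbitrary norm.

\begin{corollary}\label{cor:cheb}
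Let $\norm{\cdot}_\xi$ be any random seminorm on $\R^d$, and fix $p\ge1$ and $\gamma\in(0,1/8]$. With probability at least $1-\delta$, for all $x\in\R^d$ and all $\lambda>0$,
\begin{equation}\label{eq:cheb}
\Prob\big(\norm{x}_\xi>\lambda\,m_{p,N}(x)\big)\le(1+6\gamma)\Big(\frac1{\lambda^p}+\frac{3d\log(4p/\gamma)+\log(1/\delta)}{\gamma N}\Big).
\end{equation}
\end{corollary}

The last theorem limits how far these results can be improved. We write $\Gamma_d$ for a sum of $d$ independent standard exponential variables.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] Fix $d$. For each $N$ there are a random seminorm on $\R^d$ and a sample-dependent point $x_N$ with $\max_i\norm{x_N}_{\sample i}\le1$, such that $N\,\Prob(\norm{x_N}_\xi>N^2)$ converges in distribution to $\Gamma_d$. Consequently, a number that can replace $\rho$ in Theorem~\ref{thm:main} for all $N$ is at least the $(1-\delta)$-quantile of $\Gamma_d$.
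\item[(b)] Let $d\ge2$ and $N\le\frac{d-1}2\log_2(p/4)$, and define $\lambda$ by $\lambda^{-p}=1/7$. There is a random norm on $\R^d$ for which, with probability at least $1-1/e$, some $x$ satisfies $\Prob(\norm{x}_\xi>\lambda\,m_{p,N}(x))=1/2$.
\item[(c)] Fix $p>2$ and a positive integer $k$, and let $N=kd$. There are random seminorms on $\R^d$ such that, with probability tending to one as $d\to\infty$, every $w:\Xi\to[0,1]$ with $\E[w^2\norm{x}_\xi^p]\le m_{p,N}(x)^p$ for all $x$ has $\E(1-w)^2\ge1/3$.
\end{enumerate}
\end{theorem}

\begin{remark}
The ratio of $\rho$ to the quantile in (a) tends to one as $d\to\infty$ with $\delta$ fixed, and as $\delta\to0$ with $d$ fixed. For $\delta\le1/2$, part (a) also shows that the order $(d+\log(1/\delta))/N$ in \eqref{eq:cheb} is optimal for fixed $p$ and $\gamma$. By (b), a sample size of order $d\log p$ is needed for large $p$. By (c), the common weight of Theorem~\ref{thm:main} has no counterpart at cost $O(d/N)$ when $p>2$. We do not claim that the dependence on $\gamma$ is optimal.
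\end{remark}

\section{Proof of the Main Results}

We use three lemmas. The first two serve Theorem~\ref{thm:main} and the third serves Theorem~\ref{thm:convex}. Standard facts about convex bodies can be found in \citet{Schneider2014}.

Let $\mathcal H$ be the set of even, continuous functions on $\R^d$ that are positively homogeneous of degree one and positive away from the origin. For $h\in\mathcal H$ define
\[
W(h)\coloneqq\{z:\ z^\top x\le h(x)\text{ for all }x\},\qquad B(h)\coloneqq\log\vol W(h).
\]
Let $\sigma_h$ be the surface area measure of $W(h)$ on the unit sphere. For continuous $\phi$ put
\[
\ell_h(\phi)\coloneqq\frac1{\vol W(h)}\int\phi\,d\sigma_h .
\]
The functional $\ell_h$ is linear and monotone. We need three properties.
\begin{enumerate}
\item[(W1)] $B$ is nondecreasing and concave. Concavity follows from the Brunn--Minkowski inequality and the inclusion $(1-t)W(h)+tW(h')\subseteq W((1-t)h+th')$.
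\item[(W2)] The function $t\mapsto B(h+t\phi)$ is differentiable at $0$, with derivative $\ell_h(\phi)$. This is Aleksandrov's variational lemma \citep[Section 7.5]{Schneider2014}. Taking $\phi=h$ gives $\ell_h(h)=d$.
\item[(W3)] If $\phi$ is a seminorm, then $B(h+\phi)\ge B(h)+\log(1+\ell_h(\phi))$. Indeed, $\phi$ is the support function of a compact convex set $K$, and $W(h)+K\subseteq W(h+\phi)$. Moreover, $\vol(W(h)+tK)$ is a polynomial in $t\ge0$ with nonnegative coefficients, whose linear coefficient is $\int\phi\,d\sigma_h$ \citep[Section 5.1]{Schneider2014}.
\end{enumerate}

The first lemma constructs a substitute for the squared Mahalanobis distance. Part (b) plays the role of the trace identity behind \eqref{eq:svg}, and part (c) that of the Sherman--Morrison formula.

\begin{lemma}\label{lem:score}
Let $\Xi$ be finite, let $\Lambda$ be a finite measure giving positive mass to each point of $\Xi$, and let $q>0$. To each $S\in\mathcal H$ one can assign a function $a_S:\Xi\to[0,\infty)$ so that, with $w_S\coloneqq q/(q+a_S)$, the following hold.
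\begin{enumerate}
\item[(a)] $\int w_S(\xi)^2\norm{x}_\xi\,d\Lambda(\xi)\le S(x)$ for all $x$.
\item[(b)] If $\sum_{i=1}^k\norm{\cdot}_{\xi_i}\le S$, then $\sum_{i=1}^ka_S(\xi_i)\le d+\int w_S^2a_S\,d\Lambda$.
\item[(c)] If $S^+=S+\norm{\cdot}_\xi$, then $a_{S^+}(\xi)\ge a_S(\xi)/(1+a_S(\xi))$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $w\in\R^\Xi$ let $T_w\coloneqq\int w(\xi)^2\norm{\cdot}_\xi\,d\Lambda(\xi)$. On the set of $w$ with $S-T_w\in\mathcal H$, which is open and contains $0$, define
\[
J(S,w)\coloneqq B(S-T_w)-q\int(1-w)^2\,d\Lambda .
\]
By (W1), $J$ is jointly concave in $(S,w)$ on a convex domain.

The first term is at most $B(S)$, so $J\to-\infty$ as $|w|\to\infty$. For $h=S-T_w$ and any unit vector $u$, the body $W(h)$ lies in $W(S)\cap\{z:|z^\top u|\le h(u)\}$. Hence $J\to-\infty$ at the boundary of the domain too, and $J(S,\cdot)$ has a maximizer.

Choose a maximizer $w$ for each $S$, and put $h_S\coloneqq S-T_w$ and $a_S(\xi)\coloneqq\ell_{h_S}(\norm{\cdot}_\xi)$. By (W2), stationarity in the coordinate $w(\xi)$ reads
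\begin{equation}\label{eq:foc}
a_S(\xi)\,w(\xi)=q\,(1-w(\xi)).
\end{equation}
Thus $w=w_S$, and (a) holds because $h_S\ge0$. Part (b) follows from
\[
\sum_ia_S(\xi_i)\le\ell_{h_S}(S)=\ell_{h_S}(h_S)+\ell_{h_S}(T_w)=d+\int w_S^2a_S\,d\Lambda .
\]

For (c), let $\phi=\norm{\cdot}_\xi$. Let $t$ range over an interval $(-t_0,\infty)$, with $t_0>0$, on which $S+t\phi\in\mathcal H$. Put
\[
\Psi(t)\coloneqq\max_wJ(S+t\phi,w),\qquad h_t\coloneqq h_{S+t\phi},\qquad a(t)\coloneqq a_{S+t\phi}(\xi).
\]
The function $\Psi$ is concave. Using the maximizer for $t$ as a candidate for $t+s$ gives
\begin{equation}\label{eq:touch}
\Psi(t+s)\ge\Psi(t)+B(h_t+s\phi)-B(h_t),
\end{equation}
both for $s\ge0$ and for negative $s$ near $0$. By (W2), the one-sided derivatives satisfy $\Psi'_+(t)\ge a(t)\ge\Psi'_-(t)$. Concavity gives $\Psi'_-\ge\Psi'_+$, so $\Psi$ is differentiable and $\Psi'=a$.

Let $v\coloneqq e^\Psi$, so that $v'=av$. From \eqref{eq:touch} and (W3),
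\begin{equation}\label{eq:tangent}
v(t+s)\ge v(t)+s\,v'(t)\qquad\text{for all }s\ge0 .
\end{equation}
This forces $v$ to be convex. If it were not, then $v$ minus its chord over some interval $[t_1,t_2]$ would have a positive interior maximum. Applying \eqref{eq:tangent} at that maximum would make the difference positive at $t_2$, where it is zero.

Convexity gives $v'(1)\ge v(1)-v(0)$, and \eqref{eq:tangent} gives $v(1)\ge(1+a(0))v(0)$. Therefore
\[
a(1)\ge1-\frac{v(0)}{v(1)}\ge\frac{a(0)}{1+a(0)} . \qedhere
\]
\end{proof}

The next lemma allows us to assume that $\Xi$ is finite. For a seminorm $S$ define
\[
Z(S)\coloneqq\inf\Big\{N\,\E(1-w)^2:\ 0\le w\le1,\ \ N\,\E\big[w^2\norm{x}_\xi\big]\le S(x)\text{ for all }x\Big\}.
\]
The weight $w=0$ is always feasible.

\begin{lemma}\label{lem:limit}
The infimum defining $Z(S)$ is attained. Let $\norm{\cdot}_{\xi,k}$ be random seminorms with corresponding functionals $Z_k$, and let $S_k$ be seminorms. If $\norm{x}_{\xi,k}\to\norm{x}_\xi$ and $S_k(x)\to S(x)$ for all $x$ and $\xi$, then
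\[
Z(S)\le\liminf_kZ_k(S_k).
\]
In particular $Z$ is lower semicontinuous, and hence measurable.
\end{lemma}

\begin{proof}
Take $w_k$ feasible for $Z_k(S_k)$ and within $1/k$ of the infimum. Pass to a subsequence that attains the lower limit and along which $w_k$ converges weakly in $L^2(\Prob)$ to some $w$. Then $0\le w\le1$ and $N\,\E(1-w)^2\le\liminf_kZ_k(S_k)$.

Fix $x$ and put $b_j(\xi)\coloneqq\min\{j,\inf_{k\ge j}\norm{x}_{\xi,k}\}$. The functional $u\mapsto\E[u^2b_j]$ is convex and continuous on $L^2(\Prob)$, so it is weakly lower semicontinuous. Hence
\[
N\,\E[w^2b_j]\le\liminf_kN\,\E[w_k^2b_j]\le S(x).
\]
Since $b_j\uparrow\norm{x}_\xi$, the weight $w$ is feasible for $Z(S)$. The same argument with constant sequences shows that the infimum is attained.
\end{proof}

For the third lemma, let $\omega_d$ be the volume of the Euclidean unit ball, and let $K^\circ$ be the polar of $K$. Every origin-symmetric convex body satisfies
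\begin{equation}\label{eq:santalo}
2^{-d}\omega_d^2\le\vol K\cdot\vol K^\circ\le\omega_d^2 .
\end{equation}
The upper bound is the Blaschke--Santal\'o inequality. The lower bound is the inequality of \citet{Bourgain1987} with the constant of \citet{Kuperberg2008}. We also use the bound $\vol\conv(D\cup-D)\le2^d\vol D$ of \citet{Rogers1958}, valid for convex bodies $D$ containing the origin.

\begin{lemma}\label{lem:helly}
Let $N\ge2d$, and let $C_1,\dots,C_N$ be closed convex subsets of a convex body $\X\subset\R^d$ whose intersection $D$ has positive volume. For $I\subseteq\{1,\dots,N\}$ put $D_I\coloneqq\X\cap\bigcap_{i\in I}C_i$. There are weights $\pi_J\ge0$, indexed by the subsets $J$ of size $2d$ and summing to one, such that for every $I$
\[
\frac{\vol D}{\vol D_I}\ge4^{-d}\sum_{J\subseteq I}\pi_J .
\]
\end{lemma}

\begin{proof}
Place the origin in the interior of $D$. Then $D^\circ=\conv\bigcup_iC_i^\circ$. By Carath\'eodory's theorem, applied in a supporting hyperplane, each boundary point of $D^\circ$ lies in the convex hull of at most $d$ of the sets $C_i^\circ$. These sets contain the origin, so the same holds for every point of $D^\circ$.

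Put $K\coloneqq D^\circ\cap-D^\circ$ and $K_I\coloneqq D_I^\circ\cap-D_I^\circ$. Applying the last observation to $z$ and $-z$ shows that each $z\in K$ lies in $K_J$ for some $J$ of size $2d$. Assign $z$ to the first such $J$ in a fixed order, and let $\pi_J$ be the fraction of the volume of $K$ assigned to $J$. Since $K_J\subseteq K_I$ for $J\subseteq I$,
\[
\vol K_I\ge\vol K\cdot\sum_{J\subseteq I}\pi_J .
\]
Now $D_I\subseteq K_I^\circ$ and $K^\circ=\conv(D\cup-D)$. Thus \eqref{eq:santalo} and the Rogers--Shephard bound give
\[
\vol K_I\cdot\vol D_I\le\omega_d^2\le4^d\vol K\cdot\vol D .
\]
The two displays together prove the claim.
\end{proof}

In the proofs below, $\EE$ denotes expectation over the samples and any auxiliary randomness.

\subsection*{Proof of Theorem~\ref{thm:main}}

Extend the samples to an infinite i.i.d.\ sequence and put $S_n\coloneqq\sum_{i\le n}\norm{\cdot}_{\sample i}$. We must show that $Z(S_N)\le\rho$ with probability at least $1-\delta$.

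Let $M$ be an independent Poisson variable with mean $N$. Fix $q\in(0,1)$ and put $\theta\coloneqq1-q$. The main step is the inequality
\begin{equation}\label{eq:mgf}
\EE\exp\big(\theta^2Z(S_M)\big)\le\exp\big(\theta^2d/q^2\big).
\end{equation}

\emph{Reduction to a finite space.} The seminorms on $\R^d$ form a separable metric space under uniform convergence on the unit ball, and $\xi\mapsto\norm{\cdot}_\xi$ is a measurable map into it. This map is therefore a pointwise limit of measurable maps with finitely many values. By Lemma~\ref{lem:limit} and Fatou's lemma, it suffices to prove \eqref{eq:mgf} for such maps, with $S_M$ replaced by $S_M+\varepsilon|\cdot|$ for an arbitrary $\varepsilon>0$. So we may assume that $\Xi$ is finite and that each point has positive probability.

\emph{Splitting the sample.} Form $I\subseteq\{1,\dots,M\}$ by keeping each index independently with probability $q$. Apply Lemma~\ref{lem:score} with $\Lambda=qN\Prob$, and write $a_I$ and $w_I$ for the functions assigned to
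\[
q\varepsilon|\cdot|+\sum_{i\in I}\norm{\cdot}_{\sample i}\in\mathcal H .
\]
Define
\[
g_I\coloneqq\frac\theta q\cdot\frac{a_I}{1+a_I},\qquad
U\coloneqq\theta N\,\E\big[1-e^{-g_I}\big]-\sum_{i\le M,\ i\notin I}g_I(\sample i).
\]
The kept and the discarded points are independent Poisson processes, and the discarded points have intensity $\theta N\Prob$. The function $g_I$ depends only on the kept points. The Laplace formula for Poisson processes thus gives $\EE e^U=1$.

\emph{Averaging over the split.} Let $\EE_I$ denote the average over $I$, with $M$ and the samples fixed. For the first term of $U$ we use
\begin{equation}\label{eq:first}
1-e^{-g_I}\ge\frac{g_I}{1+g_I}=\frac{\theta a_I}{q+a_I}=\frac\theta q\,a_Iw_I .
\end{equation}
For the second term, Lemma~\ref{lem:score}(c) gives $g_I(\sample i)\le\frac\theta q\,a_{I\cup\{i\}}(\sample i)$ whenever $i\notin I$. The set $I$ is then $\theta/q$ times as likely as the set $I\cup\{i\}$. Combining this with Lemma~\ref{lem:score}(b),
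\begin{equation}\label{eq:second}
\EE_I\sum_{i\notin I}g_I(\sample i)\le\frac{\theta^2}{q^2}\,\EE_I\sum_{i\in I}a_I(\sample i)
\le\frac{\theta^2}{q^2}\Big(d+qN\,\EE_I\E\big[a_Iw_I^2\big]\Big).
\end{equation}
By \eqref{eq:foc}, $a_Iw_I-a_Iw_I^2=q(1-w_I)^2$. Hence \eqref{eq:first} and \eqref{eq:second} yield
\[
\EE_IU\ge\theta^2N\,\EE_I\E(1-w_I)^2-\theta^2d/q^2 .
\]

Let $\bar w\coloneqq\EE_Iw_I$. By Jensen's inequality and Lemma~\ref{lem:score}(a),
\[
qN\,\E\big[\bar w^2\norm{x}_\xi\big]\le\EE_I\Big[q\varepsilon|x|+\sum_{i\in I}\norm{x}_{\sample i}\Big]=q\big(\varepsilon|x|+S_M(x)\big).
\]
So $\bar w$ is feasible for $Z(S_M+\varepsilon|\cdot|)$. Since $\E(1-\bar w)^2\le\EE_I\E(1-w_I)^2$, we obtain
\[
\EE_IU\ge\theta^2Z(S_M+\varepsilon|\cdot|)-\theta^2d/q^2 .
\]
Finally $\EE\exp(\EE_IU)\le\EE e^U=1$ by Jensen's inequality. This proves \eqref{eq:mgf}.

\emph{Return to $N$ samples.} Let $L\coloneqq\log(2/\delta)$ and choose $q=d^{1/3}/(d^{1/3}+L^{1/3})$. Then $d/q^2+L/\theta^2=\rho$. By \eqref{eq:mgf} and Markov's inequality, the event $Z(S_M)>\rho$ has probability at most $\delta/2$.

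The event $M\le N$ is independent of the samples. It has probability at least $1/2$, because a Poisson variable with integer mean has that mean as a median. On this event $S_M\le S_N$, and so $Z(S_M)\ge Z(S_N)$. It follows that $Z(S_N)>\rho$ has probability at most $\delta$. \qed

\begin{remark}
Properties (W1)--(W3) also hold for $B=\log\det$ on positive definite quadratic forms, with $\ell_h(\phi)=\tr(h^{-1}\phi)$ and $\phi$ positive semidefinite in (W3). This $B$ likewise tends to $-\infty$ at the boundary. The same proof, with $\varepsilon|\cdot|^2$ in place of $\varepsilon|\cdot|$, therefore gives Theorem~\ref{thm:main} for random positive semidefinite quadratic forms and their sample means.
\end{remark}

\subsection*{Proof of Corollary~\ref{cor:events}}

The measure $dQ=w^2d\Prob$ belongs to $\mathcal Q_N$. The triangle inequality in $L^2(\Prob)$, applied to $1_A=w1_A+(1-w)1_A$, gives $\sqrt{\Prob(A)}\le\sqrt{Q(A)}+r$. This proves (a).

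Integrating \eqref{eq:main} against $\nu$ gives $\int\varphi\,dQ\le\frac1N\sum_i\varphi(\sample i)$. By Markov's inequality the event in (b) has $Q$-measure at most $1/\lambda$, and (b) follows. Part (c) follows from $w^2\ge1-2(1-w)$ and the Cauchy--Schwarz inequality. \qed

\subsection*{Proof of Theorem~\ref{thm:convex}}

We may assume $N\ge2d$, since otherwise the right-hand side of \eqref{eq:convex} exceeds one. Put
\[
F\coloneqq\gamma Nf_N,\qquad V(y)\coloneqq\E\big[1-e^{-\gamma f(y,\xi)}\big],\qquad\kappa\coloneqq(1-\gamma)(N-2d).
\]

\emph{Random level sets.} Let $E_1,\dots,E_N$ be standard exponential variables, independent of each other and of the samples. The sets
\[
C_i\coloneqq\{y\in\X:\ \gamma f(y,\sample i)\le E_i\}
\]
are i.i.d., closed and convex, and each contains a given $y\in\X$ with probability $1-V(y)$. Define $D$ and $D_I$ as in Lemma~\ref{lem:helly}. Expressions containing an integral over $D$ are read as zero when $\vol D=0$.

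Fix $I$ and condition on the sets $C_i$ with $i\in I$. Since $(1-V)e^V\le1$, we get
\[
\EE\Big[\frac1{\vol D_I}\int_De^{(N-|I|)V(y)}\,dy\Big]\le1 .
\]
Multiply by $\gamma^{|I|}(1-\gamma)^{N-|I|}$, sum over $I$, and bound $1/\vol D_I$ from below by Lemma~\ref{lem:helly}. For each $J$ of size $2d$,
\[
\sum_{I\supseteq J}\gamma^{|I|}\big((1-\gamma)e^V\big)^{N-|I|}=\gamma^{2d}\big(\gamma+(1-\gamma)e^V\big)^{N-2d}\ge\gamma^{2d}e^{\kappa V}.
\]
The weights $\pi_J$ sum to one, so
\begin{equation}\label{eq:sets}
\EE\Big[\frac1{\vol D}\int_De^{\kappa V(y)}\,dy\Big]\le(4/\gamma^2)^d .
\end{equation}

\emph{Integrating out the levels.} Fix the samples. The event $y\in D$ has probability $e^{-F(y)}$. On this event $\vol D>0$ almost surely, by continuity of $f$. Given $y\in D$, a point $y'\in\X$ lies in $D$ with probability
\[
\exp\Big(-\gamma\sum_i\big(f(y',\sample i)-f(y,\sample i)\big)_+\Big)\le e^{-(F(y')-F(y))_+}.
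\]

The set $\X_N=\{F\le\min F+d/\gamma\}$ is a convex body. For $t\ge0$, contracting $\{F\le t\}$ by the factor $(1+\gamma t/d)^{-1}$ towards a minimizer of $F$ maps it into $\X_N$, because $F$ is convex and nonnegative. Hence $\vol\{F\le t\}\le e^{\gamma t}\vol\X_N$. The conditional mean of $\vol D$ given $y\in D$ is therefore at most
\[
\int_\X e^{-(F(y')-F(y))_+}dy'=\int_0^\infty\vol\{F\le F(y)+u\}\,e^{-u}\,du\le\frac{e^{\gamma F(y)}\vol\X_N}{1-\gamma}.
\]
By Jensen's inequality, the conditional mean of $1/\vol D$ is at least the reciprocal of this bound. Tonelli's theorem and \eqref{eq:sets} now give
\[
\EE\Big[\frac{1-\gamma}{\vol\X_N}\int_\X e^{\kappa V(y)-(1+\gamma)F(y)}\,dy\Big]\le(4/\gamma^2)^d .
\]
So with probability at least $1-\delta$,
\begin{equation}\label{eq:good}
\frac1{\vol\X_N}\int_\X e^{\kappa V(y)-(1+\gamma)F(y)}\,dy\le\frac{(4/\gamma^2)^d}{(1-\gamma)\delta}.
\end{equation}

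\emph{From the integral to each point.} Assume \eqref{eq:good}. Fix $x\in\X$ and $\tau\in(0,\gamma]$, and put
\[
x_\tau\coloneqq(1-\tau)x+\tau c_N,\qquad R\coloneqq\E\min\{1,f(x_\tau,\xi)\}.
\]
The set
\[
Y\coloneqq(1-\tau)x+\tau\big(\X_N\cap(2c_N-\X_N)\big)
\]
lies in $\X$ and is symmetric about $x_\tau$. By \citet{Milman2000}, a convex body meets its reflection in its centroid in at least a fraction $2^{-d}$ of its volume. Thus $\vol Y\ge(\tau/2)^d\vol\X_N$. For $y\in Y$, convexity gives
\[
F(y)\le(1-\tau)F(x)+\tau(\min F+d/\gamma)\le F(x)+d .
\]

The function $t\mapsto1-e^{-t}$ is increasing, concave and subadditive on $[0,\infty)$. For $x_\tau\pm u\in Y$, convexity of $f$ therefore gives
\[
V(x_\tau+u)+V(x_\tau-u)\ge\E\big[1-e^{-2\gamma f(x_\tau,\xi)}\big]\ge(1-e^{-2\gamma})R\ge2\gamma(1-\gamma)R .
\]
So the average of $V$ over $Y$ is at least $\gamma(1-\gamma)R$.

Restrict the integral in \eqref{eq:good} to $Y$ and apply Jensen's inequality. Using $\tau\le\gamma$, we obtain
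\[
\gamma(1-\gamma)^2(N-2d)R\le(1+\gamma)(F(x)+d)+d\log\frac8{\tau^3}+\log\frac1{(1-\gamma)\delta}.
\]
We have $R\le1$, and $1+3\gamma-\log(1-\gamma)\le\log8$ for $\gamma\le1/8$. Hence
\[
\gamma(1-\gamma)^2NR\le(1+\gamma)\gamma Nf_N(x)+3d\log(4/\tau)+\log(1/\delta).
\]
Since $(1+\gamma)/(1-\gamma)^2\le1+4\gamma$ for $\gamma\le1/8$, this gives \eqref{eq:convex}. \qed

\subsection*{Proof of Corollary~\ref{cor:cheb}}

Apply Theorem~\ref{thm:convex} to $f(x,\xi)=\norm{x}_\xi^p$ on the Euclidean ball of radius $k$, with $\tau=\gamma/p$. By symmetry $c_N=0$. We have $(1-\tau)^p\ge1-\gamma$ and $(1+4\gamma)/(1-\gamma)\le1+6\gamma$. So with probability at least $1-\delta$,
\[
\E\min\{1,\norm{y}_\xi^p\}\le(1+6\gamma)\Big(m_{p,N}(y)^p+\frac{3d\log(4p/\gamma)+\log(1/\delta)}{\gamma N}\Big)
\]
for all $|y|\le(1-\tau)k$. These events decrease in $k$, so with probability at least $1-\delta$ the inequality holds for all $y\in\R^d$. For $y=x/t$ its left-hand side is at least $\Prob(\norm{x}_\xi>t)$. Letting $t$ decrease to $\lambda\,m_{p,N}(x)$ gives \eqref{eq:cheb}. \qed

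\subsection*{Proof of Theorem~\ref{thm:lower}}

(a) Let $\xi=(j,u)$ be uniform on $\{1,\dots,d\}\times[0,1]$, and let $\norm{x}_\xi\coloneqq b^u|x_j|$ with $b\coloneqq N^{2N^2}$. Let $u_j$ be the largest second coordinate among the samples with first coordinate $j$, or $0$ if there is none. The point $x_N\coloneqq(b^{-u_1},\dots,b^{-u_d})$ satisfies $\norm{x_N}_{\sample i}\le1$ for all $i$. For $N\ge2$,
\[
N\,\Prob\big(\norm{x_N}_\xi>N^2\big)=\frac Nd\sum_{j=1}^d\big(1-u_j-N^{-2}\big)_+ .
\]
For fixed $t_1,\dots,t_d\ge0$ and large $N$, the inequalities $\frac Nd(1-u_j)>t_j$ all hold with probability $(1-\sum_jt_j/N)^N$, which tends to $e^{-\sum_jt_j}$. The displayed quantity therefore converges in distribution to $\Gamma_d$.

Suppose that Theorem~\ref{thm:main} holds for all $N$ with $\rho'$ in place of $\rho$. By \eqref{eq:mixture} with $\lambda=N^2$, the displayed quantity is at most $(N^{-1/2}+\sqrt{\rho'})^2$ with probability at least $1-\delta$. In the limit, $\Gamma_d\le\rho'$ with probability at least $1-\delta$.

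(b) Define $\alpha\in(0,\pi/2)$ by $\cos\alpha=e^{-2/p}$. Let $T$ be a maximal set of unit vectors with $|v^\top v'|\le\cos\alpha$ for distinct $v,v'\in T$. The double caps $\{u:|u^\top v|>\cos\alpha\}$, $v\in T$, cover the sphere. Each has normalized measure
\[
\frac{\int_0^\alpha\sin^{d-2}t\,dt}{\int_0^{\pi/2}\sin^{d-2}s\,ds}\le\sin^{d-1}\alpha,
\]
as the substitution $\sin t=\sin\alpha\sin s$ shows. Since $\sin^2\alpha\le4/p$, we get $|T|\ge(p/4)^{(d-1)/2}\ge2^N$.

Let $\xi$ be a uniformly random subset of $T$. With an empty maximum read as zero, put
\[
\norm{x}_\xi\coloneqq\max\Big\{|x|,\ e^{2/p}\max_{v\in\xi}|v^\top x|\Big\}.
\]
For $v\in T$, the value $\norm{v}_\xi$ is $e^{2/p}>\lambda$ if $v\in\xi$, and $1$ otherwise. With probability $1-(1-2^{-N})^{|T|}\ge1-1/e$, some $v\in T$ belongs to no sample. For this $v$ we have $m_{p,N}(v)=1$ and $\Prob(\norm{v}_\xi>\lambda)=1/2$.

(c) Since $p>2$, we can fix $\mu>0$ so small that $\beta\coloneqq9\mu^p$ satisfies $\beta\le1/2$ and $2k\beta<\mu^2/4$. By Hoeffding's inequality for random sign vectors and a union bound, there is a set $T$ of $\lfloor e^{\mu^2d/4}\rfloor$ unit vectors with $|v^\top v'|\le\mu$ for distinct $v,v'$. Let $\xi$ contain each $v\in T$ independently with probability $\beta$, and put $\norm{x}_\xi\coloneqq\max_{v\in\xi}|v^\top x|$.

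Let $T_0$ consist of the vectors that belong to no sample. Its size is binomial, with mean at least $|T|e^{-2k\beta d}\to\infty$. So $|T_0|\to\infty$ in probability.

For $v\in T_0$ we have $m_{p,N}(v)\le\mu$ and $\norm{v}_\xi\ge1_{\{v\in\xi\}}$. Averaging the assumed inequality over $v\in T_0$ gives $\E[w^2G]\le\beta/9$, where $G\coloneqq|\xi\cap T_0|/|T_0|$. Also $\E|G-\beta|\le|T_0|^{-1/2}$, so
\[
\E w^2\le\frac19+\frac1{\beta\sqrt{|T_0|}} .
\]
Once $|T_0|$ is large, this implies $\E(1-w)^2\ge(1-\sqrt{\E w^2})^2\ge1/3$. \qed

\section{Applications}

Theorem~\ref{thm:main} gives outlier tests in the $1$-norm, one of the cases raised by \citet{Stellato2017}. For $\xi\in\R^n$, take the random seminorm $(a,b)\mapsto|a^\top\xi-b|$, so that $d=n+1$. For any matrix $T$ and any center $c$, the score $\norm{T(\xi-c)}_1$ is a sum of values of this seminorm. By \eqref{eq:mixture}, with probability at least $1-\delta$,
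\[
\Prob\Big(\norm{T(\xi-c)}_1>\frac\lambda N\sum_{i=1}^N\norm{T(\sample i-c)}_1\Big)\le\Big(\frac1{\sqrt\lambda}+\sqrt{\frac\rho N}\Big)^2
\]
for all $T$, $c$ and $\lambda$. One may take $c=\mu_N$ and $T=\Sigma_N^{-1/2}$, or fit both to the same data in any other way. The cost is governed by $n+1$, however many entries $T$ has. Boxes with fitted centers and side lengths are handled by the seminorm $(a,b)\mapsto\max_j|a_j\xi_j-b_j|$, with $d=2n$.

A second use is the chance constraint $\Prob(\norm{A(\xi)y-b(\xi)}>1)\le2\epsilon$ on a decision $y\in\R^n$. The norm is arbitrary. It may be the peak of a trajectory over a continuum of times, or the gain of an uncertain system. Apply Corollary~\ref{cor:cheb} to $(y,t)\mapsto\norm{A(\xi)y-t\,b(\xi)}$, with $p=2$ and $\gamma=1/8$. With $N$ of order $(n+\log(1/\delta))/\epsilon$ samples and with probability at least $1-\delta$, every solution of the convex constraint
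\[
\frac1N\sum_{i=1}^N\norm{A(\sample i)y-b(\sample i)}^2\le\epsilon
\]
satisfies the chance constraint. The objective may therefore be nonconvex or chosen after seeing the data, and integrality constraints may be added. The sample size does not depend on the norm or on the dimension of $\xi$.

Theorem~\ref{thm:convex} also applies to sample average approximation. Suppose that a continuous convex loss on a convex body takes values in $[0,1]$. Move an empirical minimizer a fraction $\gamma$ of the way to $c_N$. With probability at least $1-\delta$, the new point has expected loss at most $(1+4\gamma)\min f_N$ plus a term of order $(d\log(1/\gamma)+\log(1/\delta))/(\gamma N)$. No Lipschitz condition is needed.

\section{Conclusions}

An estimation cost of dimension over sample size is not special to the Euclidean norm. For i.i.d.\ samples it holds for every random seminorm and, after a small contraction and up to a factor close to one, for truncations of nonnegative continuous convex losses on a convex body. For first moments of seminorms, one reweighting of the population serves all directions, and its size is determined with the exact leading constant.

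Two questions remain. A common weight exists at cost $O(d/N)$ for $p=1$ and cannot in general exist for $p>2$. We do not know whether it exists for arbitrary seminorms when $1<p\le2$. We also do not know whether $\rho$ can be lowered to the quantile of $\Gamma_d$ in Theorem~\ref{thm:lower}.

\end{document}
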